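# A Shared-Point Approach to Minimax Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax probability machine separates two classes with known means and covariance matrices by the hyperplane whose worst-case misclassification probability is smallest. Lanckriet, El Ghaoui, Bhattacharyya and Jordan showed that this hyperplane is unique and is found by a second order cone program. We give a short, self-contained proof of their theorem. Its only probabilistic ingredient is the formula for the covariance of a two-component mixture. Read in one direction, the formula bounds the error of the proposed hyperplane. Read in the other, it lets both classes place that same amount of probability on one shared point. A hyperplane that does at least as well must then be tangent to an ellipsoid at this point, which proves optimality and uniqueness together.

**Keywords:** classification, minimax probability machine, moment constraints, Mahalanobis distance

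## 1 Introduction

Suppose that two classes must be separated by a hyperplane, and that only their means and covariance matrices are known. A cautious choice is the hyperplane whose largest error, over all distributions with these moments, is smallest. Lanckriet et al. (2002, Theorem 2) determined this hyperplane and its error.

Their proof imports the sharp Chebyshev inequality for convex sets (Marshall and Olkin, 1960) and evaluates it on a half-space. It then transforms the classification problem by eliminating variables in turn, and obtains uniqueness from strict convexity. The simplest earlier route that we know of is that of Yu et al. (2009). There the multivariate inequality is replaced by the one-sided scalar Chebyshev inequality, its sharpness, and a projection property (Popescu, 2007) that lifts scalar distributions to $\mathbb{R}^n$. The eliminations and the uniqueness argument are still needed afterwards.

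Our proof uses none of these results. It starts from the fact that a mixture with mean zero, in which one component has weight $p$ and mean $\mathbf z$, has covariance

$$\frac{p}{1-p}\,\mathbf z\mathbf z^T+p\,\mathbf C_1+(1-p)\,\mathbf C_0,$$

where $\mathbf C_1$ and $\mathbf C_0$ are the covariances of the two components. One geometric observation then settles optimality, uniqueness and the case of equal means.

The ingredients have precedents. The scalar form of Lemma 1(i) below is a classical bound on conditional means (Mallows and Richter, 1969). The distribution in Lemma 1(ii) is the standard extremal one for the Marshall–Olkin inequality (see Kuhn et al., 2024, Section 6.6), and moments are also split among components by Vandenberghe et al. (2007). Frigyik and Gupta (2011) used an atom shared by the classes to bound the worst-case Bayes error in one dimension. The touching ellipsoids are due to Lanckriet et al. (2002, Section 2.4), who derive them by duality as an interpretation of the finished theorem. Our contribution is to make one identity and the touching point carry the whole proof.

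Section 2 gives the proof and compares it with the earlier ones. Section 3 concludes.

## 2 The Minimax Hyperplane from a Shared Point

We set up the problem in Section 2.1 and give the entire proof in Section 2.2. Section 2.3 records two by-products, and Section 2.4 contains the comparison.

### 2.1 Problem Definition

The two classes are random vectors $\mathbf x,\mathbf y\in\mathbb R^n$ with means $\bar{\mathbf x},\bar{\mathbf y}$ and covariance matrices $\mathbf\Sigma_{\mathbf x},\mathbf\Sigma_{\mathbf y}$. We write $\mathbf w\sim(\boldsymbol\mu,\mathbf\Sigma)$ when $\mathbf w$ has mean $\boldsymbol\mu$ and covariance $\mathbf\Sigma$. The hyperplane $\mathcal H(\mathbf a,b)=\{\mathbf z:\mathbf a^T\mathbf z=b\}$ is to be chosen by solving

$$\max_{\alpha,\ \mathbf a\ne0,\ b}\ \alpha\quad\text{s.t.}\quad
\inf_{\mathbf x\sim(\bar{\mathbf x},\mathbf\Sigma_{\mathbf x})}\Pr\{\mathbf a^T\mathbf x\ge b\}\ge\alpha,\qquad
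\inf_{\mathbf y\sim(\bar{\mathbf y},\mathbf\Sigma_{\mathbf y})}\Pr\{\mathbf a^T\mathbf y\le b\}\ge\alpha. \tag{1}$$

Define the *error* of $(\mathbf a,b)$ as the supremum of $\Pr\{\mathbf a^T\mathbf x<b\}$ and $\Pr\{\mathbf a^T\mathbf y>b\}$ over all these distributions. If $\alpha_*$ is the value of (1), then $1-\alpha_*$ is the infimum of the error.

Lanckriet et al. assume throughout that both covariance matrices are positive definite, and assert uniqueness when either one is. We assume only that one of them is.

For a mean $\boldsymbol\mu$, a positive semidefinite $\mathbf\Sigma$ and a radius $r>0$, put

$$\sigma(\mathbf h)=\sqrt{\mathbf h^T\mathbf\Sigma\mathbf h},\qquad
\mathcal E(r)=\{\mathbf z:\ \mathbf h^T(\mathbf z-\boldsymbol\mu)\le r\,\sigma(\mathbf h)\ \text{ for all }\mathbf h\}.$$

Subscripts $\mathbf x$ and $\mathbf y$ indicate the class. Using $\pm\mathbf h$ and squaring shows that $\mathbf z\in\mathcal E(r)$ exactly when $\mathbf\Sigma-r^{-2}(\mathbf z-\boldsymbol\mu)(\mathbf z-\boldsymbol\mu)^T$ is positive semidefinite. If $\mathbf\Sigma$ is positive definite, $\mathcal E(r)$ is the Mahalanobis ball $\|\mathbf\Sigma^{-1/2}(\mathbf z-\boldsymbol\mu)\|_2\le r$.

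### 2.2 Main Result

The two parts of the following lemma are the two readings of the mixture formula.

**Lemma 1** *Let $r>0$ and $p=1/(1+r^2)$.*

*(i) If $\mathbf w\sim(\boldsymbol\mu,\mathbf\Sigma)$ and an event $A$ has probability $p$, then $\mathbf E[\mathbf w\mid A]\in\mathcal E(r)$.*

*(ii) If $\mathbf z\in\mathcal E(r)$, then $\Pr\{\mathbf w=\mathbf z\}\ge p$ for some $\mathbf w\sim(\boldsymbol\mu,\mathbf\Sigma)$.*

**Proof of lemma:** Translate so that $\boldsymbol\mu=0$. Mix two distributions with weights $p$ and $1-p=pr^2$ and covariances $\mathbf C_1$ and $\mathbf C_0$, the first having mean $\mathbf z$. The mixture has mean zero exactly when the second has mean $-\mathbf z/r^2$. Since $p+(1-p)r^{-4}=r^{-2}$, its covariance then equals $\mathbf\Sigma$ exactly when

$$\mathbf\Sigma-r^{-2}\,\mathbf z\mathbf z^T=p\,\mathbf C_1+(1-p)\,\mathbf C_0. \tag{2}$$

For (i), take the distributions of $\mathbf w$ given $A$ and given its complement; the right side of (2) is positive semidefinite. For (ii), the left side is positive semidefinite. So take the point mass at $\mathbf z$, for which $\mathbf C_1=0$, and the possibly degenerate Gaussian with mean $-\mathbf z/r^2$ and the covariance $\mathbf C_0$ that solves (2). □

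**Theorem 2 (Lanckriet et al., 2002)** *Let $\mathbf\Sigma_{\mathbf x}$ or $\mathbf\Sigma_{\mathbf y}$ be positive definite. If $\bar{\mathbf x}=\bar{\mathbf y}$, then $1-\alpha_*=1$. Otherwise the convex problem*

$$\kappa_*^{-1}:=\min_{\mathbf a}\ \sigma_{\mathbf x}(\mathbf a)+\sigma_{\mathbf y}(\mathbf a)\quad\text{s.t.}\quad\mathbf a^T(\bar{\mathbf x}-\bar{\mathbf y})=1 \tag{3}$$

*has a solution $\mathbf a_*$. With $b_*=\mathbf a_*^T\bar{\mathbf x}-\kappa_*\sigma_{\mathbf x}(\mathbf a_*)$, the hyperplane $\mathcal H(\mathbf a_*,b_*)$ is the unique optimal hyperplane for (1), and*

$$1-\alpha_*=\frac1{1+\kappa_*^2}=\frac{(\sigma_{\mathbf x}(\mathbf a_*)+\sigma_{\mathbf y}(\mathbf a_*))^2}{1+(\sigma_{\mathbf x}(\mathbf a_*)+\sigma_{\mathbf y}(\mathbf a_*))^2}.$$

**Proof of theorem:** The objective of (3) is a norm, so for $\bar{\mathbf x}\ne\bar{\mathbf y}$ its minimum is attained and positive. By (3),

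$$b_*=\mathbf a_*^T\bar{\mathbf x}-\kappa_*\sigma_{\mathbf x}(\mathbf a_*)=\mathbf a_*^T\bar{\mathbf y}+\kappa_*\sigma_{\mathbf y}(\mathbf a_*). \tag{4}$$

The theorem is therefore unchanged by exchanging the classes and negating $(\mathbf a,b)$, and we may take $\mathbf\Sigma_{\mathbf x}$ positive definite.

*Step 1: a shared point determines the hyperplane.* Let $(\mathbf a,b)$ have error at most $1/(1+r^2)$, where $r>0$. By Lemma 1(ii), any point of $\mathcal E_{\mathbf x}(t)$ or $\mathcal E_{\mathbf y}(t)$ with $t<r$ can carry more probability than this, so it is not misclassified for that class. Letting $t\uparrow r$ gives

$$\mathcal E_{\mathbf x}(r)\subseteq\{\mathbf z:\mathbf a^T\mathbf z\ge b\},\qquad
\mathcal E_{\mathbf y}(r)\subseteq\{\mathbf z:\mathbf a^T\mathbf z\le b\}. \tag{5}$$

Thus $\mathcal H(\mathbf a,b)$ passes through every point shared by the two sets, while keeping the ball $\mathcal E_{\mathbf x}(r)$ on one side. Consequently:

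> (T) Any point of $\mathcal E_{\mathbf x}(r)\cap\mathcal E_{\mathbf y}(r)$ lies on the boundary of $\mathcal E_{\mathbf x}(r)$, and $\mathcal H(\mathbf a,b)$ is the tangent hyperplane there.

If $\bar{\mathbf x}=\bar{\mathbf y}$, the center of the ball is a shared point, which contradicts (T) for every $r>0$. Every hyperplane then has error 1. From now on let $\bar{\mathbf x}\ne\bar{\mathbf y}$.

*Step 2: the solution of (3) supplies a shared point.* The point

$$\mathbf z_*=\bar{\mathbf x}-\kappa_*\nabla\sigma_{\mathbf x}(\mathbf a_*)=\bar{\mathbf x}-\kappa_*\frac{\mathbf\Sigma_{\mathbf x}\mathbf a_*}{\sigma_{\mathbf x}(\mathbf a_*)}$$

is at Mahalanobis distance $\kappa_*$ from $\bar{\mathbf x}$. By (3) and homogeneity, the function

$$\kappa_*\sigma_{\mathbf x}(\mathbf a)+\kappa_*\sigma_{\mathbf y}(\mathbf a)-\mathbf a^T(\bar{\mathbf x}-\bar{\mathbf y})$$

is nonnegative on $\mathbb R^n$ and zero at $\mathbf a_*$. Its one-sided derivative at $\mathbf a_*$ in any direction $\mathbf h$ is therefore nonnegative. That of $\sigma_{\mathbf y}$ is at most $\sigma_{\mathbf y}(\mathbf h)$, by the triangle inequality. Hence

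$$0\le\mathbf h^T(\bar{\mathbf x}-\mathbf z_*)+\kappa_*\sigma_{\mathbf y}(\mathbf h)-\mathbf h^T(\bar{\mathbf x}-\bar{\mathbf y})=\kappa_*\sigma_{\mathbf y}(\mathbf h)-\mathbf h^T(\mathbf z_*-\bar{\mathbf y}),$$

which says that $\mathbf z_*\in\mathcal E_{\mathbf y}(\kappa_*)$.

So $\mathbf z_*$ is a shared point for every $r\ge\kappa_*$. For $r>\kappa_*$ it is interior to $\mathcal E_{\mathbf x}(r)$, so (T) rules out any error below $1/(1+\kappa_*^2)$. For $r=\kappa_*$, (T) leaves at most one hyperplane with that error.

*Step 3: $\mathcal H(\mathbf a_*,b_*)$ attains it.* Let $\mathbf y\sim(\bar{\mathbf y},\mathbf\Sigma_{\mathbf y})$, and suppose that $A=\{\mathbf a_*^T\mathbf y>b_*\}$ has positive probability. This probability is not 1, because $\mathbf a_*^T\bar{\mathbf y}\le b_*$, so it equals $1/(1+r^2)$ for some $r>0$. By (4) and Lemma 1(i),

$$\kappa_*\sigma_{\mathbf y}(\mathbf a_*)<\mathbf a_*^T\big(\mathbf E[\mathbf y\mid A]-\bar{\mathbf y}\big)\le r\,\sigma_{\mathbf y}(\mathbf a_*).$$

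Hence $r>\kappa_*$, that is, $\Pr(A)<1/(1+\kappa_*^2)$. The same argument with $(-\mathbf a_*,-b_*)$ applies to class $\mathbf x$. □

### 2.3 Additional Remarks

Neither remark is needed for Theorem 2.

**Nonlinear rules.** By Lemma 1(ii), each class can place probability $1/(1+\kappa_*^2)$ on $\mathbf z_*$. A deterministic classifier gives $\mathbf z_*$ one label, which is wrong for the other class. So no deterministic classifier, whatever the shape of its boundary, can guarantee an error below $1-\alpha_*$ from these moments.

**Two singular covariances.** If only $\mathbf\Sigma_{\mathbf x}+\mathbf\Sigma_{\mathbf y}$ is positive definite, everything except uniqueness survives. The objective of (3) is still a norm, and (4), (5) and Step 3 are unchanged. By the Cauchy–Schwarz inequality, (5) applies to the points $\bar{\mathbf x}-r\mathbf\Sigma_{\mathbf x}\mathbf a/\sigma_{\mathbf x}(\mathbf a)$ and $\bar{\mathbf y}+r\mathbf\Sigma_{\mathbf y}\mathbf a/\sigma_{\mathbf y}(\mathbf a)$, with $0/0$ read as $0$. This gives

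$$\mathbf a^T(\bar{\mathbf x}-\bar{\mathbf y})\ge r\,(\sigma_{\mathbf x}(\mathbf a)+\sigma_{\mathbf y}(\mathbf a))>0,$$

so $\bar{\mathbf x}\ne\bar{\mathbf y}$ and $r\le\kappa_*$. Uniqueness fails for $\mathbf\Sigma_{\mathbf x}=\operatorname{diag}(1,0)$, $\mathbf\Sigma_{\mathbf y}=\operatorname{diag}(0,1)$ and $\bar{\mathbf x}-\bar{\mathbf y}=(1,1)^T$, where (3) minimizes $|a_1|+|a_2|$ subject to $a_1+a_2=1$.

### 2.4 Link with Earlier Proofs

All three proofs need the existence of a minimizer in (3). Table 1 shows how they handle the remaining tasks.

| Task | Lanckriet et al. (2002) | Route through Yu et al. (2009) | This proof |
|---|---|---|---|
| Bounding the error | Marshall–Olkin theorem and distance to a half-space | One-sided Chebyshev inequality | Identity (2) |
| Worst-case distributions | Sharpness in the Marshall–Olkin theorem | Scalar extremal distribution and projection property | Identity (2) |
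| Optimality | Elimination of $\alpha$, $b$ and $\kappa$ | The same eliminations | (T) at $\mathbf z_*$ |
| Uniqueness | Strict convexity on the constraint set | The same argument | (T) at $\mathbf z_*$ |
| Equal means | A case of the eliminations | The same case | (T) at $\bar{\mathbf x}$ |

Table 1: The arguments used in three proofs of Theorem 2.

The route through scalar inequalities is also elementary, and the saving over it lies in the number of separate arguments. One identity replaces an inequality, an extremal example and a lifting theorem. One tangency replaces both the chain of equivalent programs and strict convexity, at the cost of the directional derivative in Step 2.

## 3 Conclusions

The main theorem on the minimax probability machine follows from the covariance of a mixture and the fact that a ball has one tangent hyperplane at each boundary point. The proof also explains the optimal error: $1/(1+\kappa_*^2)$ is an amount of probability that both classes can place on the same point, where no classifier can tell them apart.

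## References

Frigyik, B. A. and Gupta, M. R. (2011). Bounds on the Bayes error given moments. arXiv:1105.2952.

Kuhn, D., Shafiee, S., and Wiesemann, W. (2024). Distributionally robust optimization. arXiv:2411.02549.

Lanckriet, G. R. G., El Ghaoui, L., Bhattacharyya, C., and Jordan, M. I. (2002). A robust minimax approach to classification. Report UCB/CSD-02-1218, University of California, Berkeley.

Mallows, C. L. and Richter, D. (1969). Inequalities of Chebyshev type involving conditional expectations. *Annals of Mathematical Statistics*, 40(6):1922–1932.

Marshall, A. W. and Olkin, I. (1960). Multivariate Chebyshev inequalities. *Annals of Mathematical Statistics*, 31(4):1001–1014.

Popescu, I. (2007). Robust mean-covariance solutions for stochastic optimization. *Operations Research*, 55(1):98–112.

Vandenberghe, L., Boyd, S., and Comanor, K. (2007). Generalized Chebyshev bounds via semidefinite programming. *SIAM Review*, 49(1):52–64.

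Yu, Y.-L., Li, Y., Schuurmans, D., and Szepesvári, C. (2009). A general projection property for distribution families. In *Advances in Neural Information Processing Systems 22*.
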